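\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rem}{\mathcal{R}}

\begin{document}

\title{On the Data that Resist Bad Science Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ have i.i.d.\ entries with mean $0$ and variance $1$. A bad scientist with $m$ tests chooses a matrix $A$ with $m$ unit rows, of any width, so as to maximize $\E\|AX\|_\infty$. We ask which laws make this supremum smallest. The Gaussian law always does. We prove that for four tests it is the only minimizer with a finite fourth moment, while for up to three tests even a finitely supported law can be a minimizer. For each $m\geq 4$ we also find the exact moment $p_m$ needed to single out the Gaussian among the laws that are minimizers for every number of tests up to $m$. It satisfies $3<p_4<4$ and $p_m=2+(2+o(1))(\log m)/m$.
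\end{abstract}

\maketitle

\section{Introduction}
Steinerberger's bad science matrix problem \cite{steinerberger} asks how large $\E\|AX\|_\infty$ can be when the rows of $A$ are unit vectors and $X$ is a vector of fair coin tosses. Each row is a fair test, and the scientist reports only the most extreme outcome. Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng \cite{albors} extended the problem to wide matrices. They also observed that one of their bounds holds for all centered isotropic vectors. This suggests letting the data vary.

Call a real random variable $\xi$ \emph{standardized} if $\E\xi=0$ and $\E\xi^2=1$. Let $X=(\xi_1,\dots,\xi_n)$ consist of independent copies of $\xi$, and put
$$\beta_\xi(A)=\E\|AX\|_\infty,\qquad \beta_m(\xi)=\sup_{n\geq 1}\ \sup_{A\in\R^{m\times n}}\beta_\xi(A),$$
where the rows of $A$ have $\ell^2$-norm $1$. Our question is: \emph{which $\xi$ minimize $\beta_m(\xi)$?} We give three reasons for asking it.

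\subsection{Choosing the Coin.}
Suppose a laboratory may choose the distribution of its data, knowing that a bad scientist will analyze them. Coins are a poor choice. Every standardized $\xi$ satisfies $\beta_\xi(A)\leq(\E\|AX\|_2^2)^{1/2}=\sqrt m$, and coins attain this bound for $m=1,2$. (The case $m=2$ confirms Conjecture~1 of \cite{albors}.) So for one or two tests no data are easier to exploit than coins. It is natural to look for the opposite extreme.

\subsection{A Converse to \v{S}id\'ak's Inequality.}
Let $g,g_1,g_2,\dots$ be independent standard Gaussians, let $G=(g_1,\dots,g_m)$, and write
$$\mu_m=\E\|G\|_\infty .$$
The central limit theorem, applied to $N^{-1/2}[\,\Id\ \cdots\ \Id\,]$ with $N$ blocks, gives $\beta_m(\xi)\geq\mu_m$ for every $\xi$. The inequality of Khatri \cite{khatri} and \v{S}id\'ak \cite{sidak} gives $\beta_m(g)=\mu_m$. The minimum is therefore $\mu_m$, and the question is whether this consequence of their inequality characterizes the Gaussian.

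\begin{definition}
A standardized $\xi$ is \emph{$m$-safe} if $\beta_k(\xi)=\mu_k$ for all $k\leq m$.
\end{definition}

Coins are not minimizers for any $m$: the average of $\beta_\xi(Q)$ over all orthogonal $m\times m$ matrices $Q$ is then $\mu_m\sqrt m/\E\|G\|_2>\mu_m$.

\subsection{Khintchine Inequalities.}
Being $1$-safe means satisfying an $L^1$--$L^2$ Khintchine inequality with the Gaussian constant. By Jensen's inequality, every standardized Gaussian scale mixture is $1$-safe; see \cite{ent} for much finer inequalities for such laws. The identity $2\max(|a|,|b|)=|a+b|+|a-b|$ gives $\beta_2(\xi)\leq\sqrt2\,\beta_1(\xi)$ and $\mu_2=\sqrt2\,\mu_1$, so these laws are also $2$-safe. The argument stops there, since $\ell_\infty^3$ does not embed isometrically in $L^1$. We will see that safe laws with light tails nevertheless survive for exactly one more test.

\subsection{Known Results.}
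The work on bad science matrices that we know of concerns coins. Steinerberger \cite{steinerberger} found the rate $(1+o(1))\sqrt{2\log n}$ for square matrices. The paper \cite{albors} proves a structure theorem for extremizers and solves the cases $n\leq 4$. Sinha \cite{sinha} obtained finer asymptotics for random and Hadamard-type matrices by comparing them with independent Gaussians. For Gaussian data, Ambrus \cite{ambrus} found the extremizers of $\E\|AX\|_\infty$ when only the Frobenius norm of $A$ is fixed.

The classical characterizations of the Gaussian by linear forms \cite{klr} assume an identity, such as independence or equidistribution of two forms. Our hypothesis is a one-sided bound on one expectation. The closest in spirit is Linnik's work on equidistributed forms, described in \cite{klr}. There too, the number of moments needed is governed by a real zero of an auxiliary function. We have not found the present question in the literature.

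\section{Main Results}
\subsection{Four Tests.}
The first result says that four uncorrelated tests can exploit any departure from normality, provided the tails are not too heavy.

\begin{theorem}[Four Test Theorem]\label{thm:four}
Let $\xi$ be standardized and not Gaussian, with $\E\xi^4<\infty$. Then for some $n$ there is a matrix $A\in\R^{4\times n}$ with orthonormal rows such that
$$\beta_\xi(A)>\mu_4 .$$
It is enough to assume $\E|\xi|^{p_4}<\infty$, where $p_4\in(3,4)$ is defined in Theorem~\ref{thm:moment}.
\end{theorem}

No symmetry or smoothness is assumed, and $\xi$ may share any finite number of moments with the Gaussian. If the number of tests is unrestricted, the moment assumption can be dropped.

\begin{corollary}\label{cor:all}
The Gaussian is the only standardized law that is $m$-safe for every $m$.
\end{corollary}

\subsection{Three Tests.}
The number four cannot be lowered. Recall that $\zeta$ is \emph{non-lattice} if $|\E e^{it\zeta}|<1$ for all $t\neq0$.

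\begin{theorem}[Three Test Theorem]\label{thm:three}
Let $\zeta$ be standardized, symmetric and non-lattice, with $3<\E\zeta^4<\infty$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. Then
$$\xi=\frac{\zeta_1+\dots+\zeta_N}{\sqrt N}$$
is $3$-safe for all sufficiently large $N$.
\end{theorem}

For example, take the variable that equals $0$ with probability $4/5$ and each of $\pm1,\pm\sqrt2$ with probability $1/20$. It is non-lattice, and after standardization its fourth moment is $50/9$. Together with Theorem~\ref{thm:four}, this shows how much can be gained by replacing the coin with a loaded die.

\begin{corollary}
A finitely supported $m$-safe law exists if and only if $m\leq3$.
\end{corollary}

\subsection{Heavy Tails.}
The moment assumption in Theorem~\ref{thm:four} is necessary. For every $m$ there are non-Gaussian $m$-safe laws, and we can say exactly how many moments they may have. Let $q(t)=\PP(|g|\leq t)$. For $m\geq2$, let $T_m$ be a random variable on $(0,\infty)$ with density proportional to $e^{-t^2}q(t)^{m-2}$, and let $T_1=0$. Define
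$$I_m(p)=\int_0^\infty\left(e^{-x^2/2}\,\E\cosh(xT_m)-1\right)x^{1-p}\,dx,\qquad 2<p<4 .$$

\begin{theorem}[Critical Moment Theorem]\label{thm:moment}
Let $m\geq4$. Then $I_m$ has a unique zero $p_m\in(2,4)$. For $p\geq2$, there is a non-Gaussian $m$-safe $\xi$ with $\E|\xi|^p<\infty$ if and only if $p<p_m$. The sequence $(p_m)$ is strictly decreasing, $3<p_4<4$, and
$$p_m=2+(2+o(1))\,\frac{\log m}{m}\qquad\text{as } m\to\infty .$$
\end{theorem}

The safe laws we construct are normalized sums of Student $t$ variables with fewer than $p_m$ degrees of freedom. The exponent $p_4$ is the solution of
\begin{equation}\label{eq:p4}
\int_0^1\left(\frac{4+2y^2}{3+y^2}\right)^{(p-1)/2}\frac{dy}{(1+y^2)\sqrt{2+y^2}}=\frac\pi4,
\end{equation}
which numerically is about $3.50$. The change between three and four tests comes from the inequalities $\E T_3^2<1<\E T_4^2$.

\begin{remark}
The uniqueness part of Theorem~\ref{thm:moment} uses two equalities, $\beta_m(\xi)=\mu_m$ and $\beta_4(\xi)=\mu_4$. We do not know whether the first alone suffices when $m\geq5$. We also give no explicit bound on $n$ in Theorem~\ref{thm:four} or on $N$ in Theorem~\ref{thm:three}.
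\end{remark}

\section{Proofs}
We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density. Separately introduced random variables are independent. Except in the asymptotics of $p_m$, constants may depend on $m$ and on the laws involved.

\subsection{Gaussian Preliminaries}
Let $\Psi(y)=\E\|G+y\|_\infty$ for $y\in\R^m$. This function is even and smooth, and its derivatives of positive order are bounded. We use two published inequalities.

The first is the Khatri--\v{S}id\'ak inequality \cite{khatri,sidak}. If $(Z_1,\dots,Z_{k+1})$ is a centered Gaussian vector and $t>0$, then
$$\PP\Big(\max_{i\leq k+1}|Z_i|\leq t\Big)\geq\PP\Big(\max_{i\leq k}|Z_i|\leq t\Big)\,\PP(|Z_{k+1}|\leq t).$$
The second is due to Hall, Kanter and Perlman \cite{hkp}; see also \cite[Corollary 2.8]{pinelis}. It states that $\PP(\|G+y\|_\infty\leq t)$ is a Schur-concave function of $(y_1^2,\dots,y_m^2)$. Integrating in $t$ gives
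\begin{equation}\label{eq:hkp}
\Psi(y)\leq\Psi(|y|e_1).
\end{equation}
We also need the standard equality case of the first inequality.

\begin{lemma}\label{lem:sidak}
Let $Z$ be a centered Gaussian vector in $\R^m$ whose covariance $\Sigma$ has unit diagonal. Then $\E\|Z\|_\infty\leq\mu_m$, with equality only if $\Sigma=\Id$.
\end{lemma}

\begin{proof}
If $\Sigma\neq\Id$, we may assume $\Sigma_{12}\neq0$. The indicator of $[-t,t]$ has only even coefficients $c_{2j}$ in the orthonormal Hermite basis, with $c_0=q(t)$ and $c_2\neq0$. Hence
$$\PP(|Z_1|\leq t,\ |Z_2|\leq t)=\sum_{j\geq0} c_{2j}^2\,\Sigma_{12}^{2j}>q(t)^2 .$$
Adding the other coordinates one at a time gives $\PP(\|Z\|_\infty\leq t)>q(t)^m$ for all $t>0$.
\end{proof}

For an even $C^4$ function $H$ on a Euclidean space, define
$$\Rem H(y)=H(y)-H(0)-\tfrac12\langle\nabla^2H(0)y,y\rangle,\qquad [H]=\sup|\nabla^2H|+\sup|\nabla^4H|.$$
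Odd derivatives of $H$ vanish at $0$, so Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\Rem H(y)|\leq[H]\min(|y|^2,|y|^4).
\end{equation}
If $[H]<\infty$, then for every standardized $\xi$ and every vector $v$,
\begin{equation}\label{eq:swap}
\E H(\xi v)-\E H(gv)=\E\,\Rem H(\xi v)-\E\,\Rem H(gv).
\end{equation}
All three theorems depend on the shape of the one-variable functions
$$\psi_m(x)=\Rem\Psi(xe_1),\qquad w_m(x)=\partial_1^2\Psi(xe_1).$$
By symmetry, $\nabla^2\Psi(0)$ is a multiple of $\Id$. Its trace is $\mu_m$, by Gaussian integration by parts and Euler's identity for the norm. Thus $w_m(0)=\mu_m/m$, and \eqref{eq:hkp} becomes
\begin{equation}\label{eq:worst}
\Rem\Psi(y)\leq\psi_m(|y|).
\end{equation}
Let $M=\max(|g_2|,\dots,|g_m|)$, with $M=0$ if $m=1$. Put $h_m(x)=\E\max(|x|,M)$, so that $\Psi(xe_1)=\E h_m(x+g)$. For $m\geq2$, the second derivative
$$h_m''(x)=2(m-1)\,q(|x|)^{m-2}\varphi(x)$$
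is the density of $M$ at $|x|$. For every $m\geq 1$ we obtain
\begin{equation}\label{eq:w}
w_m(x)=\E\left[\varphi(x-M)+\varphi(x+M)\right]=w_m(0)\,e^{-x^2/2}\,\E\cosh(xT_m).
\end{equation}
Set $r_m=w_m/w_m(0)-1$. Then $I_m(p)=\int_0^\infty r_m(x)x^{1-p}\,dx$ and $\psi_m''=w_m(0)\,r_m$. Two integrations by parts give
\begin{equation}\label{eq:mellin}
\int_0^\infty\psi_m(x)\,x^{-1-p}\,dx=\frac{w_m(0)}{p(p-1)}\,I_m(p),\qquad 2<p<4 .
\end{equation}

For four tests there is an explicit formula. Let $U\in[0,1]$ have the probability density $\frac6\pi(1+y^2)^{-1}(2+y^2)^{-1/2}$, and put
$$\sigma=(2+U^2)^{-1/2},\qquad \rho=(1+\sigma^2)^{-1/2},\qquad\text{so that}\quad\rho^2=\frac{2+U^2}{3+U^2}\in\left[\frac23,\frac34\right].$$

\begin{lemma}\label{lem:formula}
There is a constant $c$ such that
$$h_4(x)=3\,\E|x+g|-2\,\E|x+\sigma g|+c .$$
Consequently, $w_4(x)=3\sqrt2\,\varphi(x/\sqrt2)-4\,\E[\rho\,\varphi(\rho x)]$.
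\end{lemma}

\begin{proof}
Computing the Gaussian measure of a square in polar coordinates gives the classical identity
$$q(t)^2=1-\frac4\pi\int_0^1\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy .$$
Hence $h_4''(x)=6\varphi(x)-4\,\E[\sigma^{-1}\varphi(x/\sigma)]$. For fixed $a>0$, the second derivative of $\E|x+ag|$ is $2a^{-1}\varphi(x/a)$. The first formula follows because both sides are even. Convolving with $\varphi$ and differentiating twice gives the second.
\end{proof}

\begin{lemma}[Sign Lemma]\label{lem:sign}
\leavevmode
\begin{enumerate}
\item[(a)] For each $x>0$, $r_m(x)$ is strictly increasing in $m$.
\item[(b)] We have $w_m''(0)<0$ for $m\leq3$ and $w_m''(0)>0$ for $m\geq4$.
\item[(c)] For $m\geq4$, each of $r_m$ and $\psi_m$ has exactly one zero in $(0,\infty)$. It is positive before that zero and negative after it.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\geq2$, the ratio of the densities of $T_{m+1}$ and $T_m$ is a multiple of the increasing function $q$. So $T_m$ is strictly stochastically increasing in $m$, which proves (a).

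By \eqref{eq:w}, $w_m''(0)=w_m(0)(\E T_m^2-1)$. It therefore suffices to check (b) for $m=3,4$. The density $2te^{-t^2}$ on $(0,\infty)$ has second moment $1$. The ratio of the density of $T_3$ to it is a multiple of $q(t)/t$, which is strictly decreasing. Hence $\E T_3^2<1$. For $m=4$, Lemma~\ref{lem:formula} gives
$$\frac{w_4''(0)}{\varphi(0)}=4\,\E\rho^3-\frac3{\sqrt2}\geq4\left(\frac23\right)^{3/2}-\frac3{\sqrt2}>0 .$$

For (c), let $f$ be the density of $T_m$ minus the density of $|g|$. Then
$$D(x):=e^{x^2/2}r_m(x)=\int_0^\infty\cosh(xt)f(t)\,dt,\qquad\int_0^\infty f(t)\,dt=0 .$$
The ratio of the two densities is a multiple of $e^{-t^2/2}q(t)^{m-2}$. This is strictly log-concave and tends to $0$ at both ends of $(0,\infty)$. So there are $0<t_1<t_2$ such that $f>0$ on $(t_1,t_2)$ and $f<0$ outside $[t_1,t_2]$.

Let $0<x<x'$. Since $\sinh(x't)/\sinh(xt)$ is strictly increasing in $t$, the quantity $\cosh(x't)$ is an increasing, strictly convex function of $\cosh(xt)$. The chord through the points $t=t_1,t_2$ therefore provides $a\in\R$ and $b>0$ such that
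$$\cosh(x't)-a-b\cosh(xt)$$
has the sign of $-f(t)$. Integrating against $f$ gives $D(x')<bD(x)$. So once $r_m$ is nonpositive, it is negative from then on. It is positive for small $x>0$ by (b), and it tends to $-1$. This proves the claim for $r_m$.

Finally, $\psi_m(0)=\psi_m'(0)=0$. The function $\psi_m$ is strictly convex up to the zero of $r_m$, strictly concave after it, and tends to $-\infty$. This proves the claim for $\psi_m$.
\end{proof}

\subsection{The Critical Exponents}
We next prove the parts of Theorem~\ref{thm:moment} that do not involve $\xi$.

\begin{lemma}\label{lem:exponent}
For $m\geq4$, the function $I_m$ has a unique zero $p_m\in(2,4)$, and $I_k(p)<0$ whenever $k\leq m$ and $2<p<p_m$. The sequence $(p_m)$ is strictly decreasing, $p_4$ lies in $(3,4)$ and solves \eqref{eq:p4}, and $p_m-2\sim2(\log m)/m$.
\end{lemma}

\begin{proof}
Let $x_1$ be the positive zero of $r_m$. By Lemma~\ref{lem:sign}(c),
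$$x_1^p\,I_m(p)=\int_0^\infty x\,r_m(x)\,(x_1/x)^p\,dx$$
is strictly increasing in $p$. It tends to $-\infty$ as $p\downarrow2$, since $r_m(\infty)=-1$. It tends to $+\infty$ as $p\uparrow4$, since $r_m''(0)>0$. This gives the unique zero. By Lemma~\ref{lem:sign}(a), $I_k<I_m$ for $k<m$, which gives the sign claim and the monotonicity.

For $a>0$ we have $\int_0^\infty(\varphi(ax)-\varphi(0))x^{1-p}\,dx=-c_p\,a^{p-2}$ with $c_p>0$. By Lemma~\ref{lem:formula}, the equation $I_4(p)=0$ therefore reads $\E(2\rho^2)^{(p-1)/2}=3/2$, which is \eqref{eq:p4}. Since $1<2\rho^2<3/2$ almost surely, $p_4>3$.

For the asymptotics, put $t=\sqrt{2\log m}$. By \eqref{eq:w}, $w_m$ is the density of $Z=|M+g|$ on $(0,\infty)$. So $I_m(p_m)=0$ can be written as
$$\frac{\mu_m}{m(p_m-2)}=\int_0^1\left(w_m(x)-w_m(0)\right)x^{1-p_m}\,dx+\E\left[Z^{1-p_m}\mathbf 1_{Z>1}\right].$$
It is standard that $\mu_m/t\to1$ and that $Z/t\to1$ in probability. Also $\PP(M\leq t/2)=q(t/2)^{m-1}\leq e^{-\sqrt m}$ for large $m$. Hence $\PP(Z\leq t/4)$ and, by \eqref{eq:w}, $\sup_{[0,1]}|w_m''|$ are $O(m^{-c})$ for an absolute $c>0$. Since $2<p_m\leq p_4<4$, the right side above is $(1+o(1))\,t^{1-p_m}$. Thus
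$$p_m-2=(1+o(1))\,t^{p_m}/m .$$
In particular $p_m-2=O(t^4/m)$. It follows that $t^{p_m-2}\to1$ and $p_m-2\sim t^2/m$.
\end{proof}

\subsection{Proof of the Four Test Theorem}
We say that $\xi$ has property $(S_m)$ if $\beta_\xi(A)\leq\mu_m$ for every matrix $A$ with $m$ orthonormal rows. The idea is to keep one observation and average the others into Gaussian noise. For $0\leq s\leq1$, put
$$\xi(s)=s\xi+\sqrt{1-s^2}\,g_1,\qquad Y_s=(\xi(s),g_2,\dots,g_m),$$
$$\Delta_m(s)=\E\|Y_s\|_\infty-\mu_m=\E h_m(\xi(s))-\E h_m(g).$$

\begin{lemma}\label{lem:column}
Let $\xi$ be standardized and $m\geq1$.
\begin{enumerate}
\item[(a)] If $\xi$ has property $(S_m)$, then $\E\|QY_s\|_\infty\leq\mu_m$ for all orthogonal $Q$ and all $s\in[0,1]$. In particular $\Delta_m\leq0$.
\item[(b)] For $0\leq s\leq1/2$ we have $\Delta_m(s)=\E\psi_m(s\xi)+O(s^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=\operatorname{diag}(\sqrt{1-s^2},1,\dots,1)$. The matrix
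$$A_N=Q\,\big[\,se_1\ \ N^{-1/2}B\ \ \cdots\ \ N^{-1/2}B\,\big],$$
with $N$ copies of $B$, has orthonormal rows. By the central limit theorem, $A_NX$ converges in law to $QY_s$. Second moments are bounded, so the expected norms converge. This proves (a).

For (b), let $H_s(x)=\E h_m(x+\sqrt{1-s^2}\,g)$. The function $h_m$ is even and $1$-Lipschitz. So each derivative of $H_s$ of positive order is bounded uniformly in $s\leq1/2$, and the heat equation gives $[H_s-H_0]=O(s^2)$. By \eqref{eq:swap},
$$\Delta_m(s)=\E\,\Rem H_s(s\xi)-\E\,\Rem H_s(sg).$$
By \eqref{eq:taylor}, the second term is $O(s^4)$. Since $\Rem H_0=\psi_m$, the first differs from $\E\psi_m(s\xi)$ by at most $[H_s-H_0]\,s^2=O(s^4)$.
\end{proof}

The next lemma shows that under $(S_m)$, the critical moment brings further moments with it.

\begin{lemma}[Moment Lemma]\label{lem:gain}
Let $m\geq4$. If $\xi$ is standardized, has property $(S_m)$, and $\E|\xi|^{p_m}<\infty$, then $\E|\xi|^z<\infty$ for all $0<z<4$.
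\end{lemma}

\begin{proof}
Write $p=p_m$ and $\psi=\psi_m$, let $x_0$ be the positive zero of $\psi$, and fix $z\in(p,4)$. Since $\psi$ is bounded above, Lemma~\ref{lem:column} gives
$$\E\psi(s\xi)\leq C\min(s^4,1)\qquad\text{for all } s>0 .$$
Integrate this against $s^{-1-p}\max(s,\delta)^{p-z}$, where $\delta>0$. This weight is at most $s^{-1-z}$, so the right side is bounded by a constant $C'$ independent of $\delta$. The weight is also at most $\delta^{p-z}s^{-1-p}$, so Fubini's theorem applies on the left, by \eqref{eq:taylor} and $\E|\xi|^p<\infty$. Substituting $x=s|\xi|$, we get
$$\E\left[|\xi|^z\int_0^\infty\psi(x)\,x^{-1-p}\max(x,\delta|\xi|)^{p-z}\,dx\right]\leq C' .$$
By \eqref{eq:mellin}, $\int_0^\infty\psi(x)x^{-1-p}\,dx=0$. So the inner integral equals
$$\int_0^\infty\psi(x)\,x^{-1-p}\left(\max(x,\delta|\xi|)^{p-z}-\max(x_0,\delta|\xi|)^{p-z}\right)dx .$$
This integrand is nonnegative by Lemma~\ref{lem:sign}(c). Letting $\delta\to0$, Fatou's lemma gives
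$$\E|\xi|^z\cdot\int_0^\infty\psi(x)\,x^{-1-p}\left(x^{p-z}-x_0^{p-z}\right)dx\leq C',$$
and the last integral is strictly positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Suppose that $\xi$ has property $(S_4)$ and $\E|\xi|^{p_4}<\infty$. We show that $\xi$ is Gaussian. The variable $(\xi_1-\xi_2)/\sqrt2$ has the same two properties, as one sees by replacing $A$ with $2^{-1/2}[\,A\ \ {-A}\,]$. By Cram\'er's theorem \cite{cramer}, a sum of two independent variables is Gaussian only if both are. We may therefore assume that $\xi$ is symmetric.

Put $u(s)=\Delta_1(s)=\E|\xi(s)|-\E|g|$, a continuous function on $[0,1]$. By Lemma~\ref{lem:gain}, Lemma~\ref{lem:column}(b) and \eqref{eq:taylor},
\begin{equation}\label{eq:small}
u(s)=O(s^z)\qquad\text{for every } z<4 .
\end{equation}
Let $\theta$ be uniform on the unit sphere of $\R^4$, and put $V(s)=-\E\,u(s|\theta_1|)$. We derive two inequalities that together force $V$ to vanish near $0$.

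\textbf{A random rotation.} The average of $\|Qy\|_\infty$ over orthogonal $Q$ and the quantity $\E|\langle\theta,y\rangle|$ are both positive multiples of $|y|$. Averaging Lemma~\ref{lem:column}(a) over $Q$ thus gives $\E|\langle\theta,Y_s\rangle|\leq\E|\langle\theta,G\rangle|=\E|g|$. Given $\theta$, the variable $\langle\theta,Y_s\rangle$ has the law of $\xi(s|\theta_1|)$. Hence
$$V(s)\geq0\qquad\text{for } 0\leq s\leq1 .$$

\textbf{No rotation.} Given $\sigma$, the variable $\xi(s)+\sigma g$ has the law of $\rho^{-1}\xi(\rho s)$. Lemmas~\ref{lem:formula} and~\ref{lem:column}(a) therefore give
$$0\geq\Delta_4(s)=3\sqrt2\,u(s/\sqrt2)-2\,\E\left[\rho^{-1}u(\rho s)\right].$$
Replacing $s$ by $s|\theta_1|$ and averaging over $\theta$, we obtain
\begin{equation}\label{eq:doubling}
3\sqrt2\,V(s/\sqrt2)\geq2\,\E\left[\rho^{-1}V(\rho s)\right]\qquad\text{for } 0\leq s\leq1 .
\end{equation}

\textbf{Combining the two.} Since $2(4/3)^{3/2}>3$, we can fix $z\in(1,4)$ with $2(4/3)^{(z-1)/2}>3$. By \eqref{eq:small}, the integral
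$$J=\int_0^{1/\sqrt2}V(s)\,s^{-1-z}\,ds$$
is finite. Multiply \eqref{eq:doubling} by $s^{-1-z}$ and integrate over $(0,1)$. Using $V\geq0$ and $\rho\geq\sqrt{2/3}>1/\sqrt2$, we get
$$3\cdot2^{(1-z)/2}J\geq2\,\E\left[\rho^{z-1}\int_0^\rho V(s)\,s^{-1-z}\,ds\right]\geq2\left(\frac23\right)^{(z-1)/2}J .$$
By the choice of $z$, this forces $J=0$. So $V=0$ on $[0,1/\sqrt2]$.

\textbf{Recovering the law.} The density of $|\theta_1|$ is $\frac4\pi\sqrt{1-x^2}$. With $f(b)=u(\sqrt b)/\sqrt b$, the vanishing of $V$ says that
$$\int_0^af(b)\,(a-b)^{1/2}\,db=0\qquad\text{for } 0<a\leq1/2 .$$
Convolving with $a^{-1/2}$ gives $\int_0^af(b)(a-b)\,db=0$, and differentiating twice gives $f=0$. Thus $u=0$ on $(0,1/\sqrt2)$.

Let $\chi$ be the characteristic function of $\xi$, which is real. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,dt$ yields
$$u(s)=\frac{2s}{\pi}\int_0^\infty\frac{e^{-t^2/2}-\chi(t)}{t^2}\;e^{-(s^{-2}-1)t^2/2}\,dt .$$
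The fraction is continuous and integrable on $(0,\infty)$. Uniqueness of the Laplace transform, in the variable $t^2$, gives $\chi(t)=e^{-t^2/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Taking $A=\Id$ gives $\E\max_{i\leq m}|\xi_i|\leq\mu_m$ for all $m$. By Markov's inequality, $\PP(|\xi|\leq2\mu_m)^m\geq1/2$, and hence $\PP(|\xi|>2\mu_m)\leq1/m$. Since $\mu_m\leq\sqrt{2\log(2m)}$, all moments of $\xi$ are finite. Now apply Theorem~\ref{thm:four}.
\end{proof}

\subsection{Proof of the Three Test Theorem}
To construct safe laws, we pass from an inequality for one short column to an inequality for whole matrices. The proof uses Lindeberg's replacement method and Esseen's device of smoothing with a compactly supported characteristic function.

\begin{lemma}[Safety Lemma]\label{lem:safe}
Let $\zeta$ be standardized, symmetric and non-lattice, and put $\kappa(s)=s^4+\E\min(s^2\zeta^2,s^4\zeta^4)$. Suppose there is $c_0>0$ such that
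\begin{equation}\label{eq:local}
\E\Psi(\zeta v)-\E\Psi(gv)\leq-c_0\,\kappa(|v|)
\end{equation}
for all sufficiently short $v\in\R^m$. Then $\xi=(\zeta_1+\dots+\zeta_N)/\sqrt N$ satisfies $\beta_m(\xi)=\mu_m$ for all sufficiently large $N$.
\end{lemma}

\begin{proof}
We have $\beta_\xi(A)=\beta_\zeta(N^{-1/2}[\,A\ \cdots\ A\,])$, and the columns of the latter matrix have length at most $\sqrt{m/N}$. So if the lemma fails, there is a sequence of matrices $A$ with $m$ unit rows and columns $v_j$ such that
$$\max_j|v_j|\to0\qquad\text{and}\qquad\beta_\zeta(A)>\mu_m .$$
All limits below are along this sequence, and all constants are uniform along it. Passing to a subsequence, we may assume $AA^\top\to\Sigma$. By the Lindeberg--Feller theorem, $\sum_j\zeta_jv_j$ converges in law to a centered Gaussian vector with covariance $\Sigma$. Second moments are bounded, so the expected norms converge. Lemma~\ref{lem:sidak} now forces $\Sigma=\Id$.

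\textbf{Smoothing.} Fix a symmetric random vector $K\in\R^m$ with $\E|K|^2\leq c_0/2$ whose characteristic function vanishes outside a ball of some radius $L$. A rescaling of the density proportional to $\prod_i(\sin x_i/x_i)^4$ will do. Put
$$\tau=\Big(\sum_j|v_j|^4\Big)^{1/2},$$
and note that $\tau\to0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\beta_\zeta(A)\leq\E\Big\|\tau K+\sum_j\zeta_jv_j\Big\|_\infty .
\end{equation}
The function $y\mapsto\E\|y+\sum_jg_jv_j\|_\infty$ is even. By Gaussian integration by parts, its Hessian has operator norm at most $\|(AA^\top)^{-1/2}\|$, which is eventually at most $2$. With Lemma~\ref{lem:sidak}, this gives
\begin{equation}\label{eq:cost}
\E\Big\|\tau K+\sum_jg_jv_j\Big\|_\infty\leq\mu_m+\frac{c_0}2\,\tau^2 .
\end{equation}
To compare the two smoothed expectations, define
$$W_j=\tau K+\sum_{i<j}\zeta_iv_i+\sum_{i>j}g_iv_i,\qquad H_j(y)=\E\|y+W_j\|_\infty .$$
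Each $H_j$ is even. We claim that eventually each $H_j$ is $C^4$, and that
\begin{equation}\label{eq:close}
\max_j\,[H_j-\Psi]\to0 .
\end{equation}

\textbf{Proof of the claim.} Let $S=\{i:|v_i|\leq2\tau\}$. By the definition of $\tau$, we have $\sum_{i\notin S}|v_i|^2\leq1/4$. So eventually
$$\sum_{i\in S\setminus\{j\}}\langle v_i,\omega\rangle^2\geq\frac{|\omega|^2}2\qquad\text{for all $j$ and all }\omega\in\R^m .$$
Since $\zeta$ is non-lattice with variance $1$, there is $c\in(0,1/2]$ such that $|\E e^{it\zeta}|\leq e^{-ct^2}$ for $|t|\leq2L$. If $|\omega|\leq L/\tau$, then $|\langle v_i,\omega\rangle|\leq2L$ for all $i\in S$. If $|\omega|>L/\tau$, the characteristic function of $\tau K$ vanishes at $\omega$. In both cases,
$$\big|\E e^{i\langle\omega,W_j\rangle}\big|\leq e^{-c|\omega|^2/2}.$$
By Fourier inversion, $W_j$ has a smooth density $\lambda_j$ with $\sup|\nabla^l\lambda_j|\leq C_l$ for every $l$.

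We turn this into an $L^1$ bound. On a unit cube $B$, the Gagliardo--Nirenberg inequality \cite{nirenberg} states that for $d<l$,
$$\sup_B|\nabla^df|\leq C\,\|f\|_{L^1(B)}^{a}\,\sup_B|\nabla^lf|^{1-a}+C\,\|f\|_{L^1(B)},\qquad a=\frac{l-d}{l+m}.$$
Let $d\leq4$, and take $l$ so large that $2a/(1-a)>m$. Apply the inequality to $\lambda_j$ on the cubes $B_\nu=\nu+[0,1)^m$, $\nu\in\mathbb Z^m$, and then use H\"older's inequality. This gives
\begin{align*}
\|\nabla^d\lambda_j\|_{L^1}&\leq C\sum_\nu\PP(W_j\in B_\nu)^a\\
&\leq C\left(1+\E|W_j|^2\right)^a\Big(\sum_\nu(1+|\nu|)^{-2a/(1-a)}\Big)^{1-a}\leq C .
\end{align*}
Since $\|\cdot\|_\infty$ is $1$-Lipschitz, it follows that $\sup|\nabla^5H_j|\leq C$.

For any choice of $j$ along the sequence, $W_j$ converges in law to $G$ with bounded second moments. It therefore converges in the Wasserstein-$1$ distance, and so $\max_j\sup|H_j-\Psi|\to0$. The Landau--Kolmogorov inequality
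$$\sup|\nabla^df|\leq C\,(\sup|f|)^{1-d/5}\,(\sup|\nabla^5f|)^{d/5},$$
applied to $f=H_j-\Psi$ with $d=2,4$, proves \eqref{eq:close}.

\textbf{Replacement.} By \eqref{eq:taylor} and \eqref{eq:swap}, replacing $\Psi$ by $H_j$ changes the left side of \eqref{eq:local} by at most $3[H_j-\Psi]\,\kappa(|v|)$. By \eqref{eq:close}, we eventually have
\begin{align*}
\E\Big\|\tau K+\sum_j\zeta_jv_j\Big\|_\infty-\E\Big\|\tau K+\sum_jg_jv_j\Big\|_\infty
&=\sum_j\left(\E H_j(\zeta v_j)-\E H_j(gv_j)\right)\\
&\leq-\frac{c_0}2\sum_j\kappa(|v_j|)\leq-\frac{c_0}2\,\tau^2 .
\end{align*}
Together with \eqref{eq:jensen} and \eqref{eq:cost}, this gives $\beta_\zeta(A)\leq\mu_m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $m\leq3$. For fixed $x$, as $s\to0$,
$$s^{-4}\,\Rem\Psi(sx\theta)\to\frac{x^4}{24}\,\partial_\theta^4\Psi(0)$$
uniformly over unit vectors $\theta\in\R^m$. The left side is at most $[\Psi]x^4$ in absolute value. By \eqref{eq:swap} and dominated convergence,
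$$s^{-4}\left(\E\Psi(s\zeta\theta)-\E\Psi(sg\theta)\right)\to\frac{\E\zeta^4-3}{24}\,\partial_\theta^4\Psi(0)$$
uniformly in $\theta$. By \eqref{eq:worst} and Lemma~\ref{lem:sign}(b),
$$\partial_\theta^4\Psi(0)\leq\psi_m^{(4)}(0)=w_m''(0)<0 .$$
Since $\E\zeta^4>3$ and $\kappa(s)\leq(1+\E\zeta^4)s^4$, condition \eqref{eq:local} holds. Apply Lemma~\ref{lem:safe} for $m=1,2,3$.
\end{proof}

\subsection{Proof of the Critical Moment Theorem}
\begin{proof}[Proof of Theorem \ref{thm:moment}]
In view of Lemma~\ref{lem:exponent}, only the equivalence remains.

\textbf{The case $p\geq p_m$.} Let $\xi$ be $m$-safe with $\E|\xi|^p<\infty$. It has property $(S_m)$, so $\E|\xi|^{p_4}<\infty$ by Lemma~\ref{lem:gain}. It also has property $(S_4)$, so it is Gaussian by Theorem~\ref{thm:four}.

\textbf{The case $2\leq p<p_m$.} Fix $z\in(p,p_m)$, and let $\zeta$ be a standardized Student $t$ variable with $z$ degrees of freedom. If $f$ is its density, then $|x|^{1+z}f(x)$ is bounded and tends to some $b>0$ as $|x|\to\infty$. Let $k\leq m$. By \eqref{eq:taylor} and dominated convergence, as $s\to0$,
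$$s^{-z}\,\E\psi_k(s\zeta)=2\int_0^\infty\frac{\psi_k(x)}{x^{1+z}}\left(\frac xs\right)^{1+z}f\left(\frac xs\right)dx\ \to\ 2b\int_0^\infty\frac{\psi_k(x)}{x^{1+z}}\,dx .$$
The limit is negative by \eqref{eq:mellin} and Lemma~\ref{lem:exponent}. The same substitution gives $\kappa(s)=O(s^z)$. Using \eqref{eq:taylor}, \eqref{eq:swap} and \eqref{eq:worst} in dimension $k$, we find $c>0$ such that
$$\E\Psi(\zeta v)-\E\Psi(gv)\leq\E\psi_k(|v|\zeta)+O(|v|^4)\leq-c\,|v|^z$$
for all sufficiently short $v\in\R^k$. So \eqref{eq:local} holds in every dimension $k\leq m$.

By Lemma~\ref{lem:safe}, $\xi=(\zeta_1+\dots+\zeta_N)/\sqrt N$ is $m$-safe for large $N$. Its $p$th moment is finite. Its $z$th moment is infinite, so it is not Gaussian.
\end{proof}

\begin{thebibliography}{99}

\bibitem{albors} A. Albors, H. Bhatti, L. Ganjoo, R. Guo, D. Kunisky, R. Mukherjee, A. Stepin and T. Zeng, On the structure of bad science matrices, arXiv:2408.00933.

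\bibitem{ambrus} G. Ambrus, Extremal cross-polytopes and Gaussian vectors, arXiv:1208.5923.

\bibitem{cramer} H. Cram\'er, \"Uber eine Eigenschaft der normalen Verteilungsfunktion, Math. Z. 41 (1936), 405--414.

\bibitem{ent} A. Eskenazis, P. Nayar and T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, Ann. Probab. 46 (2018), 2908--2945.

\bibitem{hkp} R. L. Hall, M. Kanter and M. D. Perlman, Inequalities for the probability content of a rotated square and related convolutions, Ann. Probab. 8 (1980), 802--813.

\bibitem{klr} A. M. Kagan, Yu. V. Linnik and C. R. Rao, Characterization Problems in Mathematical Statistics, Wiley, 1973.

\bibitem{khatri} C. G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, Ann. Math. Statist. 38 (1967), 1853--1867.

\bibitem{nirenberg} L. Nirenberg, On elliptic partial differential equations, Ann. Scuola Norm. Sup. Pisa 13 (1959), 115--162.

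\bibitem{pinelis} I. Pinelis, Schur$^2$-concavity properties of Gaussian measures, with applications to hypotheses testing, arXiv:1006.0502.

\bibitem{sidak} Z. \v{S}id\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.

\bibitem{sinha} S. Sinha, The structure of extremal bad science matrices, arXiv:2509.10580.

\bibitem{steinerberger} S. Steinerberger, Bad science matrices, arXiv:2402.03205.

\end{thebibliography}

\end{document}
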